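# A Uniform Bernstein-von Mises Theorem for the Cox-Ingersoll-Ross Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior distribution of the three parameters of a Cox-Ingersoll-Ross (CIR) process observed at a fixed time interval from a fixed initial value. The prior is proper on the whole parameter space, has a positive and locally Lipschitz density, and satisfies a mild tail condition. We show that the total variation distance between the posterior and its normal approximation at the maximum likelihood estimator is $O_P(N_T^{-1/2})$, where $N_T=\sum_{t<T}(1+X_t)^{-1}$. The bound is uniform over compact sets of true parameters, which may contain stationary, unit root and explosive values and any positive Feller index. Its order cannot be improved for this class of priors. It yields a Bernstein-von Mises theorem that is uniform up to and including the unit root. At an explosive parameter $N_T$ stays bounded, and we find the non-normal limit of the posterior. At the unit root, one-sided credible bounds for the Feller index have correct asymptotic coverage at all levels if and only if the index differs from one.

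**Keywords:** Cox-Ingersoll-Ross process, auto-regressive gamma process, Bernstein-von Mises theorem, unit root, Feller condition, prior sensitivity.

**JEL classification:** C11, C13, C22, C58.

## 1 Introduction

The square-root diffusion of Feller (1951), adopted as an interest rate model by Cox et al. (1985), solves

$$dX_t=(a+bX_t)\,dt+\sigma\sqrt{X_t}\,dW_t,\qquad X_0=x_0>0, \tag{1}$$

with $a,\sigma>0$ and $b\in\mathbb R$. It is ergodic if $b<0$, has a unit root if $b=0$, and grows exponentially if $b>0$. It stays strictly positive exactly when the *Feller index* $\alpha=2a/\sigma^2$ is at least one, which is the *Feller condition*.

Likelihood theory for equation 1 depends on how the process is sampled. For a continuous record, Overbeck (1998) and Ben Alaya and Kebaier (2012, 2013) treat all three signs of $b$. For high-frequency data, Ben Alaya et al. (2020) obtain local expansions of the likelihood in the drift when the Feller index is large, and Ning (2026) covers every index above one in the ergodic case. At a fixed sampling interval, Overbeck and Rydén (1997) prove local asymptotic normality under ergodicity and the Feller condition. Anne et al. (2026) develop near-unit-root asymptotics for a class of affine time series that contains the sampled CIR process.

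The closest result to ours is Theorem 4 of Amengual and Puig-Codina (2026), a Bernstein-von Mises theorem at a fixed sampling interval that does not need the Feller condition. It concerns one fixed parameter, confines the prior and the estimator to a compact subset of the ergodic region, and gives no rate. In their application to Treasury yields, however, a unit root is plausible and the posterior of the Feller index is sensitive to the prior. They conjecture that these two facts are connected.

Two other lines of work are relevant. Sims and Uhlig (1991) stressed that a posterior can be normal at a unit root although the estimator is not. Heyde and Johnstone (1979) and Kim (1998) give general sufficient conditions for posterior normality with dependent data, which must be verified model by model. For branching processes with immigration, Wei and Winnicki (1989, 1990) recognized the role of the sum $\sum(1+X_t)^{-1}$ in estimating the immigration mean, and its different behavior in the transient and recurrent cases. Lu (2026a,b) returns to that problem, and Höpfner (1990) obtains mixed normal limits for null recurrent birth-and-death processes.

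The objective of this paper is to bound the error of the normal approximation in every regime at once. Our main result shows that the Wei-Winnicki sum controls this error, uniformly over compact sets of true parameters and with no restriction on the sign of $b$ or on the Feller index. The prior and the estimator range over the whole parameter space. To our knowledge, no such result was available for the CIR model.

The main difficulty is global. Near a unit root the information about $\alpha$ can be as small as $\ln T$, so one cannot afford the logarithmic loss of a simple covering argument. Moreover, the scores of the two drift parameters become collinear when the process is large. We deal with both problems through a lower bound on the curvature of $\ln I_\nu(z)$ in the order $\nu$ that holds for all arguments and has the correct constant as $z\to\infty$.

The paper proceeds as follows. Section 2 sets out the model, the priors and the effective sample size (Proposition 1). Section 3 contains the uniform Bernstein-von Mises theorem (Theorem 1) and the sharpness of its rate (Theorem 2). Section 4 treats the unit root (Theorem 3) and the explosive case (Theorem 4). Section 5 concludes, and Appendix A contains the proofs.

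## 2 Bayesian Setting

### 2.1 Equidistant Observations

The process is recorded at multiples of a fixed $\Delta>0$, and from now on $X_t$ is the $t$-th record. The initial value $x_0$ is fixed. We use the parameters of Amengual and Puig-Codina (2026), writing $\alpha$ for their $n/2$:

$$\tau=\frac{\sigma^2(e^{b\Delta}-1)}{4b},\qquad \rho=e^{b\Delta},\qquad \alpha=\frac{2a}{\sigma^2},$$

with $\tau=\sigma^2\Delta/4$ if $b=0$. Thus $\theta=(\tau,\rho,\alpha)$ ranges over $\Theta=(0,\infty)^3$.

Given $X_{t-1}=x$, the variable $X_t/(2\tau)$ is a standard gamma variable whose shape is $\alpha$ plus a Poisson count of mean $\rho x/(2\tau)$. The transition density is

$$p_\theta(x,y)=\frac{y^{\alpha-1}}{(2\tau)^\alpha}\,e^{-(y+\rho x)/(2\tau)}\,F_\alpha\!\left(\frac{\rho xy}{4\tau^2}\right),\qquad F_\alpha(w)=\sum_{k\ge0}\frac{w^k}{k!\,\Gamma(\alpha+k)}. \tag{2}$$

The $k$-step density has the same form with $(\tau,\rho)$ replaced by $(\tau m_k,\rho^k)$, where $m_k=1+\rho+\dots+\rho^{k-1}$. The log-likelihood is $\ell_T(\theta)=\sum_{t=1}^T\ln p_\theta(X_{t-1},X_t)$, and $\theta_0=(\tau_0,\rho_0,\alpha_0)$ is the true parameter.

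### 2.2 Priors

**Assumption 1** *The prior has a positive, locally Lipschitz probability density $\pi$ on $\Theta$, and for every $M>1$,*

$$\int_0^\infty\sup_{\tau,\rho\in[1/M,M]}\pi(\tau,\rho,\alpha)\,d\alpha<\infty .$$

The integrability condition is automatic when $\alpha$ is a priori independent of $(\tau,\rho)$. In particular, Assumption 1 holds for the conditionally conjugate priors in Proposition 1 of Amengual and Puig-Codina (2026). We write $\Pi_T$ for the posterior distribution.

### 2.3 Effective Sample Size

Define

$$S_T=\sum_{t=0}^{T-1}X_t,\qquad N_T=\sum_{t=0}^{T-1}\frac1{1+X_t}.$$

The information about $\tau$, $\rho$ and $\alpha$ turns out to be of order $T$, $S_T$ and $N_T$, respectively. We call $N_T$ the *effective sample size*. For positive variables, $A_T\asymp_PB_T$ means that both $A_T/B_T$ and $B_T/A_T$ are bounded in probability.

**Proposition 1** *Growth of the Effective Sample Size*

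Let $\Theta_0\subset\Theta$ be compact.

i. If $\delta_T\to0$, then $N_T\to\infty$ in probability, uniformly over $\theta_0\in\Theta_0$ with $\rho_0\le1+\delta_T$.

ii. If $\Theta_0\subset\{\rho\le1,\ \alpha>1\}$, then $N_T\asymp_P(1-\rho_0)T+\ln T$, uniformly over $\theta_0\in\Theta_0$.

## 3 Uniform Large-Sample Theory

Let $\hat\theta_T$ maximize $\ell_T$ over all of $\Theta$, let $\hat J_T=-\nabla^2\ell_T(\hat\theta_T)$, and put

$$d_T=\big\|\Pi_T-\mathcal N(\hat\theta_T,\hat J_T^{-1})\big\|_{TV}.$$

We set $d_T=1$ if there is no unique maximizer or if $\hat J_T$ is not positive definite. A bound on $d_T$ below one therefore includes the existence and uniqueness of the estimator.

**Theorem 1** *Uniform Bernstein-von Mises Bound*

Let Assumption 1 hold and let $\Theta_0\subset(0,\infty)^3$ be compact. For every $\varepsilon>0$ there is $C<\infty$ such that, for all $T\ge1$ and all $\theta_0\in\Theta_0$,

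$$P_{\theta_0}\left(d_T\le \frac{C}{\sqrt{N_T}}\right)\ge1-\varepsilon .$$

**Corollary 1** *Posterior Normality up to the Unit Root*

Under the assumptions of Theorem 1, for every sequence $\delta_T\to0$,

$$\sup_{\theta_0\in\Theta_0,\ \rho_0\le1+\delta_T}\mathbb E_{\theta_0}\{d_T\}\to0 .$$

The corollary covers stationary, mildly integrated, local-to-unity and mildly explosive sequences in one statement.

At a fixed $\theta_0$ with $\rho_0<1$ we have $N_T\asymp_PT$, so $d_T=O_P(T^{-1/2})$. In that case the proof also gives $d_T\to0$ in probability for any proper prior that has a density near $\theta_0$, continuous and positive at $\theta_0$. This recovers Theorem 4 of Amengual and Puig-Codina (2026) without a compact parameter space.

The next result shows that $N_T^{-1/2}$ is the exact order of the influence of the prior.

**Theorem 2** *Sharpness and Prior Sensitivity*

Under the assumptions of Theorem 1, let $\Pi_T^+$ be the posterior for the prior proportional to $e^{-\alpha}\pi(\theta)$. For every $\varepsilon>0$ there is $C<\infty$ such that, for all $T\ge1$ and $\theta_0\in\Theta_0$, with probability at least $1-\varepsilon$ either $N_T\le C$ or

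$$\frac1{C\sqrt{N_T}}\le\|\Pi_T-\Pi_T^+\|_{TV}\le\frac C{\sqrt{N_T}} .$$

Both priors satisfy Assumption 1. By the triangle inequality, no approximation that ignores the prior can improve on the order in Theorem 1 for both of them.

When $\alpha_0>1$ and $\rho_0\le1$, this change of prior moves the posterior by an amount of order $\{(1-\rho_0)T+\ln T\}^{-1/2}$. This gives a precise form to the conjecture mentioned in Section 1. It also confirms, in that range and up to the logarithmic term, the heuristic of Amengual and Puig-Codina (2026) that the sample size relevant to the Feller index is $(1-\rho_0)T$.

## 4 The Unit Root and Explosive Cases

### 4.1 Unit Root

Posterior normality does not by itself give frequentist coverage. To study coverage at $\rho_0=1$, define a sequence $n_T$ and a random pair $(U,V)$ by the following table.

| Feller index | $n_T$ | $V$ | $U$ |
|---|---|---|---|
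| $\alpha_0<1$ | $\kappa(\alpha_0)\,T^{1-\alpha_0}$ | Mittag-Leffler of index $1-\alpha_0$ | $\sqrt V\,Z$ |
| $\alpha_0=1$ | $(\ln T)^2/4$ | $\inf\{u:\beta_u-\min_{v\le u}\beta_v=1\}$ | $\beta_V$ |
| $\alpha_0>1$ | $\ln T/(2\alpha_0-2)$ | $1$ | $Z$ |

Here $\beta$ is a standard Brownian motion, and $Z$ is standard normal and independent of $V$. The Mittag-Leffler law of index $r$ is the law on $(0,\infty)$ with moments $k!/\Gamma(1+kr)$. In terms of the modified Bessel functions $I_\nu$ and $K_0$,

$$\kappa(\alpha)=\frac{2^{1-\alpha}\Gamma(1-\alpha)}{\Gamma(\alpha)}\int_0^\infty j(\alpha,z)\,z^\alpha I_{\alpha-1}(z)K_0(z)\,dz,\qquad j(\alpha,z)=-\frac{\partial^2}{\partial\alpha^2}\ln I_{\alpha-1}(z).$$

Let $\hat s_\tau^2,\hat s_\rho^2,\hat s_\alpha^2$ be the diagonal entries of $\hat J_T^{-1}$, and let $Y$ be a squared Bessel process of dimension $2\alpha_0$ started at zero.

**Theorem 3** *Location and Scale at the Unit Root*

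Fix $\theta_0\in\Theta$ with $\rho_0=1$. Then $N_T\asymp_Pn_T$, and each of the following pairs converges in distribution:

$$\big(\sqrt{n_T}(\hat\alpha_T-\alpha_0),\ n_T\hat s_\alpha^2\big)\Rightarrow\Big(\frac UV,\ \frac1V\Big),$$

$$\big(T(\hat\rho_T-1),\ T^2\hat s_\rho^2\big)\Rightarrow\left(\frac{Y_1-2\alpha_0}{\int_0^1Y_s\,ds},\ \frac4{\int_0^1Y_s\,ds}\right),$$

$$\big(\sqrt T(\hat\tau_T-\tau_0),\ T\hat s_\tau^2\big)\Rightarrow\big(\mathcal N(0,2\tau_0^2),\ 2\tau_0^2\big).$$

The division into three cases parallels the branching process literature cited in Section 1. The logarithmic rates and the limit law for $\hat\rho_T$ also occur under continuous sampling with $\alpha_0\ge1$ (Ben Alaya and Kebaier, 2013). Theorem 3 provides the limits for the exact three-parameter likelihood at a fixed interval, and Theorem 1 carries them over to the posterior.

Call the posterior of a coordinate *calibrated* if, for every $p\in(0,1)$, its $p$-quantile exceeds the true value with probability tending to $p$.

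**Corollary 2** *Coverage at the Unit Root*

Let Assumption 1 hold and fix $\theta_0\in\Theta$ with $\rho_0=1$. The posterior of $\tau$ is calibrated and that of $\rho$ is not. The posterior of $\alpha$ is calibrated if and only if $\alpha_0\ne1$. If $\alpha_0=1$, then

$$P_{\theta_0}\big(\Pi_T(\alpha\ge1)>\tfrac12\big)\to1-e^{-1}.$$

Thus, on the Feller boundary, the posterior favors the Feller condition in about 63% of large samples.

### 4.2 Explosive Case

**Theorem 4** *Limit of the Posterior in the Explosive Case*

Let Assumption 1 hold and fix $\theta_0\in\Theta$ with $\rho_0>1$. Almost surely, $\sup_TN_T<\infty$, the limit

$$\Lambda(\alpha)=\lim_{T\to\infty}\{\ell_T(\tau_0,\rho_0,\alpha)-\ell_T(\theta_0)\}$$

is finite for all $\alpha>0$, and $\pi(\tau_0,\rho_0,\alpha)e^{\Lambda(\alpha)}d\alpha$ can be normalized to a probability $\Pi_\infty$. Moreover,

$$\left\|\Pi_T-\mathcal N\Big(\tilde\tau_T,\frac{2\tau_0^2}T\Big)\otimes\mathcal N\Big(\tilde\rho_T,\frac{4\tau_0\rho_0}{S_T}\Big)\otimes\Pi_\infty\right\|_{TV}\xrightarrow{P}0,$$

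where $\tilde\tau_T=\tau_0+2\tau_0^2\,\partial_\tau\ell_T(\theta_0)/T$ and $\tilde\rho_T=\rho_0+4\tau_0\rho_0\,\partial_\rho\ell_T(\theta_0)/S_T$. In particular, $d_T$ is bounded away from zero in probability.

Hence $\delta_T$ in Corollary 1 cannot be replaced by a positive constant.

## 5 Conclusion

For the CIR process sampled at a fixed interval, and for priors satisfying Assumption 1, one observable statistic governs both the error of the normal approximation and the influence of the prior. At a fixed parameter, Theorem 1 gives the following orders.

| Parameter | Order of the bound on $d_T$ |
|---|---|
| $\rho_0<1$ | $T^{-1/2}$ |
| $\rho_0=1,\ \alpha_0<1$ | $T^{-(1-\alpha_0)/2}$ |
| $\rho_0=1,\ \alpha_0=1$ | $(\ln T)^{-1}$ |
| $\rho_0=1,\ \alpha_0>1$ | $(\ln T)^{-1/2}$ |
| $\rho_0>1$ | $1$ |

Priors with an atom at $\rho=1$ and irregularly spaced observations are not covered by our results.

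## A Proofs

The letters $c,C$ denote positive finite constants that may change from line to line. We often drop the subscript $T$ from $\ell$, $S$ and $N$. Put

$$R_t=\sqrt{X_t},\qquad e_t=R_t-\sqrt{\rho_0}\,R_{t-1},\qquad Q(\rho)=\sum_{t=1}^T(R_t-\sqrt\rho\,R_{t-1})^2,$$

$$z_t(\theta)=\frac{\sqrt\rho\,R_{t-1}R_t}{\tau},\qquad G(\alpha,z)=\ln\big(\sqrt{2\pi z}\,e^{-z}I_{\alpha-1}(z)\big),$$

so that $j=-\partial_\alpha^2G$. Since $I_{\alpha-1}(z)=(z/2)^{\alpha-1}F_\alpha(z^2/4)$, equation 2 gives

$$\ln p_\theta(x,y)=-\frac12\ln(8\pi\tau y)-\frac{(\sqrt y-\sqrt{\rho x})^2}{2\tau}+\frac{2\alpha-1}4\ln\frac y{\rho x}+G\Big(\alpha,\frac{\sqrt{\rho xy}}\tau\Big). \tag{3}$$

Up to a term free of $\theta$, therefore,

$$\ell(\theta)=-\frac T2\ln\tau-\frac{Q(\rho)}{2\tau}+\frac{2\alpha-1}4\Big(\ln\frac{X_T}{x_0}-T\ln\rho\Big)+\sum_{t=1}^TG(\alpha,z_t(\theta)). \tag{4}$$

Evaluate $m_t$ at $\rho_0$, and let $\gamma$ be a standard gamma variable of shape $\alpha_0$. For $t\ge1$ and $\theta_0$ in a compact set, the $t$-step law shows that

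$$\mathbb E\{X_t\}\le Cm_t,\qquad X_t\text{ stochastically dominates }2\tau_0m_t\gamma . \tag{5}$$

The domination holds for every initial value.

**Lemma A.1** *Bessel Bounds.*

i. For all $\alpha,z>0$, $\ j(\alpha,z)\ge1/(2+\alpha+z)$.

ii. Let $\alpha$ range over a compact subset of $(0,\infty)$ and let $i+k\le3$. Then

$$|\partial_\alpha^i(z\partial_z)^kG(\alpha,z)|\le\frac C{1+z}$$

for $z\ge1$. The same bound holds for $z\le1$ unless $(i,k)$ is $(0,0)$ or $(1,0)$. For $z\le1$, we have $G=(\alpha-\frac12)\ln z+O(1)$ and $\partial_\alpha G=\ln z+O(1)$. For $z\ge1$, we have $j=1/z+O(z^{-2})$.

**Proof of Lemma A.1.**

Log-concavity of $I_\nu(z)$ in $\nu$ is known (Baricz, 2010). We quantify it using the classical product formula (Watson, 1944), which follows from Vandermonde's identity:

$$F_{\alpha+u}(w)F_{\alpha-u}(w)=\sum_{k\ge0}\binom{2\alpha+2k-2}{k}\frac{w^k}{\Gamma(\alpha+u+k)\,\Gamma(\alpha-u+k)} .$$

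Take $w=z^2/4$, and let $Z_1,Z_2$ be independent with probabilities proportional to $w^k/(k!\,\Gamma(\alpha+k))$. At $u=0$, the $k$-th term divided by $F_\alpha(w)^2$ is $P(Z_1+Z_2=k)$. Differentiating twice at $u=0$ gives

$$j(\alpha,z)=\mathbb E\{\psi'(\alpha+Z_1+Z_2)\}\ge\frac1{\alpha+2\mu},\qquad\mu=\mathbb E\{Z_1\},$$

where we used the trigamma bound $\psi'(x)\ge1/x$ and Jensen's inequality. With $\nu=\alpha-1$ we have $\mathbb E\{Z_1(Z_1+\nu)\}=z^2/4$, so $(2\mu+\nu)^2\le z^2+\nu^2$. Thus $\alpha+2\mu\le1+z+|\nu|\le2+\alpha+z$, which proves part i.

For bounded $z$, part ii holds because $G-(\alpha-\frac12)\ln z$ is smooth up to $z=0$. For large $z$, Hankel's expansion gives

$$G=-\frac{4\nu^2-1}{8z}+O(|z|^{-2}),$$

uniformly for $\nu$ in compact subsets of $\mathbb C$ and $|\arg z|\le\pi/4$. Cauchy's estimates in the variables $(\nu,\ln z)$ allow us to differentiate this expansion. $\square$

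**Lemma A.2** *Global Density Envelope.*

There is a function $B$ with $B(v)\le2+\sqrt v$ and $B(0+)=0$ such that, for all $\theta\in\Theta$ and $x,y>0$,

$$y\,p_\theta(x,y)\le B\Big(\frac y{2\tau}\Big)\exp\left\{-\frac{(\sqrt y-\sqrt{\rho x+2\tau\alpha})^2}{4\tau}\right\}.$$

**Proof of Lemma A.2.**

Let $B_0(v)=\sup_{r>0}v^re^{-v}/\Gamma(r)$. Stirling's lower bound and $\ln u\le u-1$ give

$$\frac{v^re^{-v}}{\Gamma(r)}\le\sqrt r\,e^{-(\sqrt v-\sqrt r)^2}\le1+\sqrt v .$$

For $v\le1$, the left side is at most $\sqrt\delta$ if $r\le\delta$, and at most $2v^\delta$ if $r\ge\delta$. Hence $B_0(0+)=0$.

Put $v=y/(2\tau)$, $\lambda=\rho x/(2\tau)$, $M=\alpha+\lambda$ and $\bar X=X_t/(2\tau)$. Given $X_{t-1}=x$, for $s>0$,

$$\mathbb E\{e^{-(s-1)\bar X}\}=s^{-\alpha}e^{-\lambda(1-1/s)}\le e^{-M(1-1/s)} .$$

Under the law tilted by $e^{-(s-1)\bar X}$, the variable $s\bar X$ is a mixture of standard gamma variables. Therefore

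$$y\,p_\theta(x,y)\le B_0(sv)\,e^{(s-1)v-M(1-1/s)}.$$

At $s=\sqrt{M/v}$ the exponent equals $-(\sqrt v-\sqrt M)^2$. It remains to take

$$B(v)=\sup_{M>0}B_0(\sqrt{Mv})\,e^{-(\sqrt v-\sqrt M)^2/2}.$$

The bound on $B$ follows from $(Mv)^{1/4}\le\sqrt v+|\sqrt M-\sqrt v|$. The limit $B(0+)=0$ follows by treating bounded and large $M$ separately. $\square$

Write $\mathbb E_x$ for expectation under $\theta_0$ given $X_{t-1}=x$. Let $\xi_t=\partial_\alpha\ln p_{\theta_0}(X_{t-1},X_t)$, and let $\zeta_t$ be the sum of the last two terms of equation 3 at $(\theta_0,X_{t-1},X_t)$.

**Lemma A.3** *Conditional Moments.*

The following hold uniformly for $\theta_0$ in a compact subset of $\Theta$.

i. All conditional moments of $e_t$ and of $\ln^+(1/X_t)$ are bounded in $x$, and $e_t\Rightarrow\mathcal N(0,\tau_0)$ as $x\to\infty$.

ii. For all $x$, $\ \mathbb E_x|\zeta_t|\le C$ and $\mathbb E_x\{\xi_t^2\}\le C/(1+x)$. For $x\ge1$, $\ \mathbb E_x\{(\xi_t-e_t/\sqrt{\rho_0x})^2\}\le C/x^2$.

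**Proof of Lemma A.3.**

In the notation of the previous proof, $e_t=\sqrt{2\tau_0}\,(\bar X^{1/2}-\sqrt\lambda)$. The $k$-th cumulant of $\bar X$ is $(k-1)!\,\alpha_0+k!\,\lambda\le k!\,M$, and $M\ge c$. Hence $(\bar X-M)/\sqrt M$ has bounded moments and tends in law to $\mathcal N(0,2)$ as $x\to\infty$. The claims on $e_t$ follow from the delta method and the bounds

$$|\bar X^{1/2}-\sqrt M|\le\frac{|\bar X-M|}{\sqrt M},\qquad0\le\sqrt M-\sqrt\lambda\le\frac{\alpha_0}{\sqrt M}.$$

The logarithmic moments follow from equation 5.

Let $z=z_t(\theta_0)$, and note that $\frac12\ln(X_t/(\rho_0x))=\ln(X_t/(\tau_0z))$. If $z\le1$, the terms in $\ln z$ cancel in both $\xi_t$ and $\zeta_t$, by Lemma A.1. If $z>1$, this logarithm is at most $\ln(X_t/\tau_0)$, while $G$ and $\partial_\alpha G$ are bounded. In both cases

$$|\xi_t|+|\zeta_t|\le C(1+|\ln X_t|+\ln^+x).$$

This proves part ii for $x\le1$.

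For $x\ge1$, the event $|e_t|>\sqrt{\rho_0x}/2$ has probability $O(x^{-k})$ for every $k$, so its contribution is negligible by the last display and the Cauchy-Schwarz inequality. On its complement $z\ge cx$, $\ \zeta_t=O(1)$ and $\xi_t=e_t/\sqrt{\rho_0x}+O((1+e_t^2)/x)$. $\square$

**Sequences of parameters.** In Lemmas A.4 to A.7 the true parameter $\theta_0$ may depend on $T$, and it converges to some $\theta_*\in\Theta$ as $T\to\infty$, possibly along a subsequence. We speak of the *stationary case* if $\rho_*<1$ and of the *persistent case* if $\rho_*\ge1$.

A statement holds *with high probability* (w.h.p.) if, for every $\varepsilon>0$, its constants can be chosen so that it holds with probability at least $1-\varepsilon$ for all large $T$. On such events we may replace finitely many $O_P(1)$ terms by constants, and finitely many $o_P(1)$ terms by deterministic null sequences. We always have $1/(1+x_0)\le N\le T$.

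**Lemma A.4** *Sample Path Estimates.*

With high probability:

i. $cT\le S\le e^{CT}$ and $Q(\rho_0)\le CT$. More precisely, $S\asymp_P\sum_{t=1}^{T-1}m_t$.

ii. $cN\le\sum_{t=1}^T(1+R_{t-1}R_t)^{-1}\le CN$.

iii. $|\partial_\tau\ell(\theta_0)|\le C\sqrt T$, $\ |\partial_\rho\ell(\theta_0)|\le C\sqrt S$ and $|\partial_\alpha\ell(\theta_0)|\le CN^{3/5}$.

iv. There are at least $T/5$ disjoint pairs $\{s,t\}\subset\{1,\dots,T\}$ with $|\ln(X_{s-1}/X_{t-1})|\ge c$.

v. $\sum_{t=1}^T\big(R_t-\sqrt{\rho X_{t-1}+v}\big)^2\ge cT$ for all $\rho,v\ge0$ simultaneously.

In the persistent case, moreover,

$$N=o_P(T),\qquad T=o_P(S),\qquad\frac{Q(\rho_0)}T=\tau_0+o_P(1),\qquad\sum_{t=1}^TR_{t-1}e_t=o_P(\sqrt{ST}). \tag{6}$$

**Proof of Lemma A.4.**

*Part i.* The upper bounds follow from equation 5, Lemma A.3 and Markov's inequality. Equation 5 also gives $P(X_t\le\delta m_t)\le C\delta^{\alpha_0}$. Applying Markov's inequality to $\sum m_t\mathbb I\{X_t\le\delta m_t\}$ shows that $S\ge\frac\delta2\sum m_t$ with probability at least $1-C\delta^{\alpha_0}$.

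*Parts ii and iii.* Let $\eta_t$ be martingale differences with conditional variance at most $C/(1+X_{t-1})=C(N_t-N_{t-1})$. Since $N_t$ is predictable, $\sum\eta_tN_t^{-3/5}$ is a martingale. Its variance is bounded, because $\sum(N_t-N_{t-1})N_t^{-6/5}\le6N_1^{-1/5}$. Doob's inequality and summation by parts give

$$\sum_{t=1}^T\eta_t=O_P(N^{3/5}). \tag{7}$$

The scores are martingale differences. Indeed, for fixed $x$ and locally in $\theta$, the density and its derivatives are dominated by $Cy^{c-1}e^{-cy}$. By equation 3 and Lemmas A.1 and A.3, the scores for $\tau$, $\rho$ and $\alpha$ have conditional variances at most $C$, $C(1+x)$ and $C/(1+x)$. Part iii follows from part i and equation 7.

Let $w_t=(1+R_{t-1}R_t)^{-1}$. The inequality $w_t\le(1+X_{t-1})^{-1}+(1+X_t)^{-1}$ gives the upper bound in part ii. Jensen's inequality gives $\mathbb E_x\{w_t\}\ge c/(1+x)$, and Lemma A.3 gives $\mathbb E_x\{w_t^2\}\le C/(1+x)$. Equation 7 then yields $\sum w_t\ge cN-CN^{3/5}$ w.h.p. This is the lower bound when $N$ exceeds a constant. Otherwise use $\sum w_t\ge w_1$ and $1/w_1=O_P(1)$.

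*Part iv.* Let $k=\lceil T/2\rceil$, $\ 0\le s<\lfloor T/2\rfloor$ and $\delta\le1$. Lemma A.2, applied to the $k$-step density, gives

$$P\big(|\ln(X_{s+k}/X_s)|\le\delta\big)\le C\delta\,\mathbb E\big\{1+\sqrt{X_s/m_k}\big\}\le C\delta .$$

With probability at least $1-2C\delta$, at least half of these disjoint pairs are therefore separated by $\delta$.

*Part v.* For $u$ in a bounded subset of $[1,\infty)$, the conditional probability that $e_t\in[u,u+1]$ is bounded below uniformly in $x$. For large $x$ this follows from Lemma A.3. For bounded $x$ it follows from the continuity and positivity of equation 2 on $x\ge0$, $y>0$.

Write $r=\sqrt{\rho_0}$. Put $u=1$ if $(r-1)R_{t-1}\le-2-3/r$, and $u=2+3/r$ otherwise. Given the past up to $t-1$, the event

$$e_t,\ e_{t+2}\in[u,u+1],\qquad e_{t+1}\in[u+2,u+3]$$

has probability at least $c$. On it, $R_t-R_{t-1}$ is either nonnegative or at most $-3/r$. Since

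$$R_{t+1}-R_t=r(R_t-R_{t-1})+e_{t+1}-e_t,$$

the point $R_t$ lies between $R_{t-1}$ and $R_{t+1}$.

For any $\rho,v\ge0$ the function $g(s)=\sqrt{\rho s^2+v}-rs$ is convex, so $g(R_t)\le\max\{g(R_{t-1}),g(R_{t+1})\}$. The residual at time $i$ is $e_i-g(R_{i-1})$. Hence the residual at $t+1$ exceeds one of its two neighbors by at least one, and the three squared residuals sum to at least $1/2$. The event does not depend on $(\rho,v)$. Among $\lfloor T/3\rfloor$ disjoint blocks, the number of its occurrences dominates a binomial variable with success probability $c$. This proves part v.

*The persistent case.* Here $m_t\to\infty$ as $t,T\to\infty$ jointly, so $X_t\to\infty$ in probability by equation 5. This gives $\mathbb E\{N\}=o(T)$ and, by part i, $T=o_P(S)$. By Lemma A.3, the variables $e_t^2$ have bounded conditional variances, and their conditional means are bounded and approach $\tau_0$ as $x\to\infty$. This gives the limit of $Q(\rho_0)/T$. Finally, equation 4 shows that

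$$\sum R_{t-1}e_t=2\tau_0\sqrt{\rho_0}\,\partial_\rho\ell(\theta_0)+O(T)=O_P(\sqrt S+T).\qquad\square$$

Lemmas A.1 and A.4(ii) have the following consequence, which we use repeatedly.

> **(G)** With high probability, on any fixed compact subset of $\Theta$, all partial derivatives of $\sum_tG(\alpha,z_t(\theta))$ of orders one to three, except the first derivative in $\alpha$, are bounded by $CN$.

Define

$$\mathcal C=\Big\{\theta\in\Theta:\ \ell(\theta)-\ell(\theta_0)>-\tfrac12\ln(T^3S)\Big\},\qquad H(\theta)=\sum_{t=1}^T\frac1{2+\alpha+\alpha_0+z_t(\theta)} .$$

With high probability, $\theta_0\in\mathcal C$.

**Lemma A.5** *Preliminary Localization.*

In the stationary case, $\mathcal C$ lies in any given neighborhood of $\theta_*$ with probability tending to one. In the persistent case, w.h.p. and uniformly over $\theta\in\mathcal C$,

$$c\le\tau\le C,\qquad\rho=\rho_0+o(1),\qquad\frac{\rho_0\,S\,H(\theta)}\tau\ge(1+c)\,T^2 . \tag{8}$$

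**Proof of Lemma A.5.**

Let $\bar B(\tau)=\sup_yB(y/(2\tau))/(1+\sqrt y)$. Then $\bar B(\tau)\le2+\tau^{-1/2}$. Separating $y\le\sqrt\tau$ from $y>\sqrt\tau$ shows that $\bar B(\tau)\to0$ as $\tau\to\infty$. By equation 3,

$$\ln\frac{1+R_t}{X_t\,p_{\theta_0}(X_{t-1},X_t)}=\ln\Big(1+\frac1{R_t}\Big)+\frac12\ln(8\pi\tau_0)+\frac{e_t^2}{2\tau_0}-\zeta_t,$$

which is bounded in $L^1$ by Lemma A.3. Lemma A.2 therefore gives, w.h.p. and for all $\theta\in\Theta$,

$$\ell(\theta)-\ell(\theta_0)\le CT+T\ln\bar B(\tau)-\frac1{4\tau}\sum_t\big(R_t-\sqrt{\rho X_{t-1}+2\tau\alpha}\big)^2 .$$

On $\mathcal C$ the left side is at least $-CT$. By Lemma A.4(v), this forces $c\le\tau\le C$, and then the last sum is at most $CT$. Since $Q(\rho_0)\le CT$, we obtain

$$\sum_tg_t(\theta)^2\le CT,\qquad g_t(\theta)=\sqrt{\rho X_{t-1}+2\tau\alpha}-\sqrt{\rho_0X_{t-1}} . \tag{9}$$

*Stationary case.* Here $S\asymp_PT$, so equation 9 gives $\rho S+2\tau\alpha T\le CT$. Thus $\mathcal C\subset[c,C]\times[0,C]^2$, and we apply the argument of Wald (1949) on this compact set.

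We first record a law of large numbers. Let $f$ be continuous with $|f(x,y)|\le C(1+x+y+|\ln y|)$. By the $k$-step formula, as $s$, $t-s$ and $T$ tend to infinity, $(X_{s-1},X_s)$ and $(X_{t-1},X_t)$ converge in law to two independent stationary pairs under $\theta_*$. The fourth moments of $f(X_{t-1},X_t)$ are bounded. Hence $T^{-1}\sum f(X_{t-1},X_t)$ converges in $L^2$ to the stationary mean $\mathbb E_*\{f\}$.

Equation 2 extends continuously to $\rho=0$ and to $\alpha=0$. If $\alpha=0$, its total mass is less than one. Otherwise it is a density with mean $\rho x+2\tau\alpha$ and variance $4\tau\rho x+4\tau^2\alpha$, and these two functions of $x$ identify $\theta_*$. Jensen's inequality gives $\mathbb E_*\{\ln(p_\theta/p_{\theta_*})\}<0$ for every $\theta\ne\theta_*$ in the compact set.

By monotone convergence, each such $\theta$ has a compact relative neighborhood $\mathcal O$ and a level $M$ for which

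$$f=\max\Big\{-M,\ \sup_{\theta'\in\mathcal O}\ln\frac{p_{\theta'}}{p_{\theta_*}}\Big\}$$

has negative stationary mean. This $f$ is continuous. It satisfies the growth bound, by Lemma A.2 for the numerator and by the term $k=0$ of equation 2 for the denominator. Finitely many such neighborhoods cover the part of the compact set outside a given open neighborhood of $\theta_*$. There $\ell(\theta)-\ell(\theta_*)\le-cT$ with probability tending to one. Since $\ell(\theta_0)-\ell(\theta_*)=o_P(T)$ by equation 4, and $\ln(T^3S)=o_P(T)$, the claim follows.

*Persistent case.* Let $M=\sqrt{T/N}$, which tends to infinity. For $\theta\in\mathcal C$, call $t$ *regular* if

$$X_{t-1}\ge M,\qquad|e_t|\le M^{1/4},\qquad|g_t(\theta)|\le M^{1/4}.$$

At most $(1+M)N+CT/\sqrt M=o(T)$ indices are not regular. For regular $t$, uniformly in $t$ and $\theta$,

$$\rho+\frac{2\tau\alpha}{X_{t-1}}=\rho_0+o(1),\qquad\frac{R_t}{R_{t-1}}=\sqrt{\rho_0}+o(1). \tag{10}$$

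At least $T/6$ of the pairs in Lemma A.4(iv) consist of regular indices. Subtract the first relation in equation 10 at the two members of one such pair. Their separation shows that $\alpha/X_{t-1}=o(1)$ for both members. Hence $\rho=\rho_0+o(1)$, and then $\alpha/X_{t-1}=o(1)$ for every regular $t$. Consequently,

$$H(\theta)\ge(1-o(1))\,\frac\tau{\rho_0}\sum_{t\text{ regular}}\frac1{X_{t-1}} .$$

Partition the regular indices into these pairs and singletons. The quantity $(\sum X_{t-1}\sum X_{t-1}^{-1})^{1/2}$ equals one on a singleton and is at least $2+c$ on a pair. The Cauchy-Schwarz inequality across the cells gives

$$\Big(S\sum_{t\text{ regular}}X_{t-1}^{-1}\Big)^{1/2}\ge T-o(T)+\frac{cT}6,$$

which proves equation 8. $\square$

Introduce the local coordinates and the log-likelihood ratio

$$h=\big(\sqrt T(\tau-\tau_0),\ \sqrt S(\rho-\rho_0),\ \sqrt N(\alpha-\alpha_0)\big),\qquad L(h)=\ell(\theta)-\ell(\theta_0).$$

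**Lemma A.6** *Global Likelihood Bound.*

With high probability, $\mathcal C\subset[c,C]^2\times(0,\infty)$ and

$$L(h)\le CN^{1/5}-c|h|\qquad\text{for all }\theta\in\mathcal C .$$

**Proof of Lemma A.6.**

The inclusion follows from Lemma A.5.

*Stationary case.* The law of large numbers above gives $-\nabla^2\ell(\theta_*)/T\to\mathbb E_*\{-\nabla^2\ln p_{\theta_*}\}$ in probability. This is the Fisher information, which is finite and positive definite whenever $\rho_*<1$ (Amengual and Puig-Codina, 2026, Theorem 2). By equation 4, the third derivatives of $\ell$ are $O_P(T)$ near $\theta_*$. Hence, w.h.p., the eigenvalues of $-\nabla^2\ell/T$ lie in $[c,C]$ on a small ball about $\theta_*$, and this ball contains $\mathcal C$. Since $S\asymp_PN\asymp_PT$ and $\nabla\ell(\theta_0)=O_P(\sqrt T)$, we get $L(h)\le C|h|-c|h|^2$ there, which suffices.

*Persistent case.* Let $\theta\in\mathcal C$ and write $\theta-\theta_0=(u_1,u_2,u_3)$. We change one coordinate at a time, using equations 4, 6 and 8 and property (G). Property (G) is applied only at $\alpha=\alpha_0$, so the estimates are uniform in $u_3$.

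First we change $\tau$. The function $\ln\tau+\tau_0/\tau$ has zero derivative at $\tau_0$, and on $[c,C]$ it exceeds its value at $\tau_0$ by at least $cu_1^2$. Since $Q(\rho_0)/T=\tau_0+o(1)$ and $N=o(T)$,

$$\ell(\tau,\rho_0,\alpha_0)-\ell(\theta_0)\le C\sqrt T|u_1|-cTu_1^2 . \tag{11}$$

Next we change $\rho$. We have

$$\partial_\rho\ell(\tau,\rho_0,\alpha_0)-\partial_\rho\ell(\theta_0)=O\Big(\Big|\sum R_{t-1}e_t\Big|+N\Big)|u_1|=o(\sqrt{ST})\,|u_1| .$$

Also $\sum R_{t-1}R_t=(1+o(1))\sqrt{\rho_0}\,S$. For $\rho'$ between $\rho_0$ and $\rho$, it follows that

$$\partial_\rho^2\ell(\tau,\rho',\alpha_0)=-\frac{\sum R_{t-1}R_t}{4\tau(\rho')^{3/2}}+O(T)=-(1+o(1))\frac S{4\tau\rho_0}.$$

With $A=Su_2^2/(8\tau\rho_0)$, we conclude that

$$\ell(\tau,\rho,\alpha_0)-\ell(\tau,\rho_0,\alpha_0)\le C\sqrt S|u_2|+o(\sqrt{ST})|u_1u_2|-(1-o(1))A . \tag{12}$$

Finally we change $\alpha$. Since

$$\partial_\alpha\ell(\tau,\rho,\alpha_0)=\partial_\alpha\ell(\theta_0)-\frac T2\ln\frac\rho{\rho_0}+O\big(N(|u_1|+|u_2|)\big),$$

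Taylor's formula gives

$$\ell(\theta)-\ell(\tau,\rho,\alpha_0)\le CN^{3/5}|u_3|+(1+o(1))\frac{T|u_2u_3|}{2\rho_0}+CN|u_1u_3|-\Psi, \tag{13}$$

where

$$\Psi=u_3^2\int_0^1(1-s)\sum_tj\big(\alpha_0+su_3,z_t(\theta)\big)\,ds .$$

Lemma A.1(i) gives two lower bounds:

$$\Psi\ge\tfrac12H(\theta)u_3^2,\qquad\Psi\ge cN\varphi(|u_3|),\qquad\varphi(u)=(1+u)\ln(1+u)-u .$$

For the second, use $2+\alpha_0+su_3+z_t(\theta)\le C(1+s|u_3|)(1+R_{t-1}R_t)$ and Lemma A.4(ii).

We now absorb the cross terms. By the first bound on $\Psi$ and equation 8,

$$A+\Psi\ge2|u_2u_3|\sqrt{\frac{SH(\theta)}{16\tau\rho_0}}\ge\sqrt{1+c}\ \frac{T|u_2u_3|}{2\rho_0}.$$

The term in $u_2u_3$ is therefore absorbed, with a fixed fraction of $A+\Psi$ left over. The term in $u_1u_2$ is $o(1)(Tu_1^2+Su_2^2)$.

For the term $CN|u_1u_3|$, recall that $u_1$ is bounded and that $\varphi(u)/u\to\infty$. If $|u_3|$ exceeds a large constant, this term is as small a fraction of $\Psi$ as we wish. Otherwise $\varphi(|u_3|)\ge cu_3^2$, and the term is at most $C\sqrt{N/T}\,(Tu_1^2+Nu_3^2)$, which is negligible. Adding equations 11 to 13 yields

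$$L(h)\le C\big(|h_1|+|h_2|+N^{3/5}|u_3|\big)-c\big(h_1^2+h_2^2+N\varphi(|u_3|)\big).$$

The same separation of bounded and large $|u_3|$, together with $N\ge c$, gives

$$CN^{3/5}|u_3|\le\tfrac c2N\varphi(|u_3|)+C'N^{1/5},\qquad N\varphi(|u_3|)\ge c'|h_3|-C' .$$

The lemma follows. $\square$

Let $J=J_T=\sum_tj(\alpha_0,z_t(\theta_0))=-\partial_\alpha^2\ell(\theta_0)$. Lemmas A.1 and A.4(ii) give $J\asymp_PN$.

**Lemma A.7** *Local Curvature.*

With high probability:

i. The eigenvalues of $-\nabla^2L(0)$ lie in $[c,C]$. In the persistent case,

$$-\nabla^2L(0)=\begin{pmatrix}\frac1{2\tau_0^2}&0&0\\0&\frac1{4\tau_0\rho_0}&\frac T{2\rho_0\sqrt{SN}}\\0&\frac T{2\rho_0\sqrt{SN}}&\frac JN\end{pmatrix}+o(1). \tag{14}$$

ii. If $N$ exceeds a suitable constant, the third derivatives of $L$ are bounded by $CN^{-1/2}$ on the ball $\mathcal B=\{|h|\le N^{1/4}\}$.

**Proof of Lemma A.7.**

The stationary case of part i was shown in the previous proof. In the persistent case, equation 14 follows by differentiating equation 4 and using equation 6 and (G). Its diagonal entries lie in $[c,C]$. The square of its off-diagonal entry, divided by the product of the last two diagonal entries, is $\tau_0T^2/(\rho_0SJ)$. Since $J\ge H(\theta_0)$, equation 8 bounds this ratio by $1/(1+c)$.

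For part ii, the ball corresponds to parameters in a fixed compact subset of $\Theta$ once $N$ is large. On it $S(\rho-\rho_0)^2\le\sqrt T$. Lemma A.4(i) and the Cauchy-Schwarz inequality then give

$$Q=O(T),\qquad Q'=O(\sqrt{ST}),\qquad Q'',\,Q'''=O(S).$$

In the coordinates $h$, the first two terms of equation 4 thus have third derivatives $O(T^{-1/2})$. The third term contributes $O(TS^{-3/2})+O(TS^{-1}N^{-1/2})$. The last contributes $O(N\cdot N^{-3/2})$ by (G). Since $N\le T\le CS$, all of these are $O(N^{-1/2})$. $\square$

**Proof of Theorem 1.**

If the theorem failed, there would be $\varepsilon>0$, sample sizes $T_k$ and parameters in $\Theta_0$ under which $P(\sqrt{N_{T_k}}\,d_{T_k}>k)>\varepsilon$. Since $\sqrt{N_T}\,d_T\le\sqrt T$, we would have $T_k\to\infty$, and the parameters would converge along a subsequence. It is therefore enough to show that $d_T\le CN^{-1/2}$ w.h.p. in the setting of Lemmas A.4 to A.7.

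Work on the events of those lemmas. As $d_T\le1$, we may assume that $N$ exceeds a large constant.

By Lemma A.7, the Hessian of $L$ varies by $O(N^{-1/4})$ over $\mathcal B$, so the eigenvalues of $-\nabla^2L$ lie in $[c,C]$ throughout $\mathcal B$. By Lemma A.6 and the definition of $\mathcal C$, we have $L(h)<0=L(0)$ whenever $|h|>CN^{1/5}$. Hence $L$ has a unique global maximizer $\hat h$, with $|\hat h|\le N^{1/4}/2$, and $\hat J_T$ is positive definite.

Define

$$f(h)=\frac{\pi(\theta)}{\pi(\hat\theta_T)}\,e^{L(h)-L(\hat h)},\qquad g(h)=\exp\Big\{\tfrac12(h-\hat h)^\top\nabla^2L(\hat h)(h-\hat h)\Big\},$$

with $f=0$ outside $\Theta$. These are proportional to the densities of the two laws in $d_T$. Since $\int g\ge c$, it suffices to show that $\int|f-g|\le CN^{-1/2}$.

On $\mathcal B$, Assumption 1 gives $|\pi(\theta)/\pi(\hat\theta_T)-1|\le CN^{-1/2}|h-\hat h|$. Taylor's formula and $|e^u-e^v|\le|u-v|\max\{e^u,e^v\}$ then give

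$$|f(h)-g(h)|\le CN^{-1/2}\big(|h-\hat h|+|h-\hat h|^3\big)e^{-c|h-\hat h|^2},$$

whose integral is $O(N^{-1/2})$. Outside $\mathcal B$, the integral of $g$ is at most $Ce^{-c\sqrt N}$.

On $\mathcal C\setminus\mathcal B$, Lemma A.6 gives $L(h)\le-cN^{1/4}-c(|h_1|+|h_2|)$. As $L(\hat h)\ge0$ and $dh_3=\sqrt N\,d\alpha$,

$$\int_{\mathcal C\setminus\mathcal B}f\,dh\le C\sqrt N\,e^{-cN^{1/4}}\int_0^\infty\sup_{\tau,\rho\in[c,C]}\pi(\tau,\rho,\alpha)\,d\alpha\le CN^{-1/2}.$$

Outside $\mathcal C$ we use only that the prior is proper:

$$\int_{\Theta\setminus\mathcal C}f\,dh\le C\,\frac{\sqrt{TSN}}{\sqrt{T^3S}}=\frac{C\sqrt N}T\le CN^{-1/2}.$$

This proves the theorem.

We also justify the claim about more general priors made after Corollary 1. For fixed $\theta_0$ with $\rho_0<1$, Lemma A.5 places $\mathcal C$ inside a neighborhood where the prior has a bounded density. On $\mathcal B$ the ratio of prior densities tends to one uniformly, and outside $\mathcal C$ only the total prior mass is used. The same estimates give $d_T\to0$ in probability, and $\hat J_T/T$ converges to the Fisher information. $\square$

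**Proof of Theorem 2.**

The normal approximation does not depend on the prior, so the upper bound follows from Theorem 1 for the two priors.

For the lower bound, use the same subsequence reduction and the events of the previous proof. On them $c/N\le\hat s_\alpha^2\le C/N$. We have $d\Pi_T^+/d\Pi_T=e^{v-\alpha}$ for a number $v$ that depends on the data. A normal law gives mass less than $0.4$ to any interval whose length is one standard deviation. For large $N$, therefore,

$$\Pi_T\big(|\alpha-v|>\hat s_\alpha/2\big)\ge0.6-d_T\ge\tfrac12 .$$

It follows that

$$\|\Pi_T-\Pi_T^+\|_{TV}=\frac12\int|e^{v-\alpha}-1|\,d\Pi_T\ge\frac14\big(1-e^{-\hat s_\alpha/2}\big)\ge cN^{-1/2}.\qquad\square$$

**Proof of Proposition 1 and Corollary 1.**

Fix a parameter with $\rho_0\le1$. Then

$$N_{2k}-N_k\ge k^2\Big/\sum_{t=k}^{2k-1}(1+X_t),$$

and the denominator has mean at most $Ck^2$. Hence $P(N_{2k}-N_k\le\delta)\le C\delta$ for all $k$ and $\delta$. On the event $\sup_TN_T<\infty$ these increments tend to zero, so that event has probability zero.

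Now let the true parameters converge to $\theta_*$ with $\rho_*\le1$. For fixed $k$, the law of $N_k$ converges in total variation to its law under $\theta_*$, by Scheffé's lemma. Since $N_T\ge N_k$ for $T\ge k$, we obtain $N_T\to\infty$ in probability. Compactness gives part i, and Corollary 1 follows from Theorem 1 and $d_T\le1$.

For part ii, put $v_T=\sum_{t=1}^{T-1}1/m_t$. Since $\alpha_0\ge1+c$, equation 5 gives $\mathbb E\{1/X_t\}\le C/m_t$, so $\mathbb E\{N_T\}\le Cv_T$. Conversely,

$$v_T^2\le N_T\sum_{t=1}^{T-1}\frac{1+X_t}{m_t^2},$$

and the last sum has mean at most $Cv_T$. Thus $N_T\asymp_Pv_T$. For $\rho_0\le1$, the quantity $1/m_t$ lies between constant multiples of $(1-\rho_0)+1/t$, which completes the proof. $\square$

**Proof of Theorem 3.**

Let $M_T=\sum_{t\le T}\xi_t$. The main task is to show that

$$\big(M_T/\sqrt{n_T},\ J_T/n_T\big)\Rightarrow(U,V). \tag{15}$$

Dividing the data by $\tau_0$ changes neither $M_T$ nor $J_T$, so we take $\tau_0=1$ in Steps 1 and 2.

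*Step 1: $\alpha_0\ge1$.* The $R_t$ are the values at integer times of a Bessel process,

$$dR_s=dW_s+\frac{\alpha_0-1/2}{R_s}\,ds .$$

Let $f(r)=r^{-1}\mathbb I\{r>1\}$ and $A_s=\int_0^sf(R_u)^2du$. We claim that

$$\mathbb E_x\Big(\xi_t-\int_{t-1}^tf(R_s)\,dW_s\Big)^2+\mathbb E_x\big|j(\alpha_0,z_t(\theta_0))-(A_t-A_{t-1})\big|\le\frac C{(1+x)^{3/2}} . \tag{16}$$

Since $f$ and $j(\alpha_0,\cdot)$ are bounded, we may assume that $r=\sqrt x\ge2$. Let $W^*=\sup_{t-1\le s\le t}|W_s-W_{t-1}|$. The event $W^*>r/4$ has probability $O(e^{-cr^2})$ and contributes negligibly.

On its complement, the positivity of the drift gives $R_s\ge3r/4$ on $[t-1,t]$. Hence $R_s=r+W_s-W_{t-1}+O(1/r)$. Therefore $f(R_s)=1/r+O((1+W^*)/r^2)$, and both $j(\alpha_0,z_t(\theta_0))$ and $A_t-A_{t-1}$ equal $r^{-2}+O((1+W^*)/r^3)$. Together with Lemma A.3(ii), this proves equation 16.

By equation 5, the sum $\sum_{t<T}\mathbb E\{(1+X_t)^{-3/2}\}$ is $O(\ln T)$ if $\alpha_0=1$ and $O(1)$ if $\alpha_0>1$. In both cases it is $o(n_T)$. By the Dambis-Dubins-Schwarz theorem, $\int_0^sf(R)\,dW=\beta_{A_s}$ for a Brownian motion $\beta$. The first errors in equation 16 are martingale differences, so

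$$M_T=\beta_{A_T}+o_P(\sqrt{n_T}),\qquad J_T=A_T+o_P(n_T).$$

The remaining argument is the one used for the large windings of planar Brownian motion and random walks (Pitman and Yor, 1986; Bélisle, 1989). Tanaka's formula writes $\ln^+R_s$ as

$$\ln^+R_0+\beta_{A_s}+(\alpha_0-1)A_s$$

plus a continuous increasing process that grows only when $R_s=1$. By Skorokhod's lemma, $\ln^+R_s=\Xi(A_s)$, where $\Xi$ is the reflection at zero of $u\mapsto\ln^+R_0+\beta_u+(\alpha_0-1)u$. Brownian scaling of $R$ gives

$$\max_{u\le A_T}\Xi(u)=\max_{s\le T}\ln^+R_s=\tfrac12\ln T+O_P(1). \tag{17}$$

If $\alpha_0>1$, then $\Xi(u)/u\to\alpha_0-1$. Hence $A_T/n_T\to1$ in probability, and equation 15 follows.

If $\alpha_0=1$, rescale $\beta$ by $\sqrt{n_T}=\frac12\ln T$ in space and by $n_T$ in time. For each $\delta\in(0,1)$, equation 17 shows that, with probability tending to one, $A_T/n_T$ lies between the hitting times of $1-\delta$ and $1+\delta$ by the rescaled process $\beta-\min\beta$. These hitting times are almost surely continuous in the level at $1$. Letting $\delta\to0$ proves equation 15.

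*Step 2: $\alpha_0<1$.* For $u\in\mathbb R$, let $P_u$ be the law under $(1,1,\alpha_T)$ with $\alpha_T=\alpha_0+u/\sqrt{n_T}$. We first show that $J_T/n_T\Rightarrow V$ under every $P_u$, by the moment method of Darling and Kac (1957). Note that $k^{\alpha_T-\alpha_0}\to1$ uniformly for $1\le k\le T$.

By equation 5, under $P_u$ and for $M\ge1$ and $1\le t\le T$,

$$\mathbb E\Big\{\frac1{\max(X_t,M)}\Big\}\le Ct^{-\alpha_0}M^{\alpha_T-1}. \tag{18}$$

In particular, $\mathbb E\{N_T\}\le Cn_T$.

Let $i_T(x)$ be the conditional mean of $j(\alpha_0,R_{t-1}R_t)$ given $X_{t-1}=x$, under $P_u$. By Lemmas A.1 and A.3, this mean and the conditional second moment are at most $C/(1+x)$. Hence $J_T=\sum_{t<T}i_T(X_t)+O_P(\sqrt{n_T})$. Also $i_T$ converges pointwise to the corresponding function $i$ for $u=0$.

By equation 18, discarding the terms with $X_t>M$ changes the sum by at most $CM^{\alpha_T-1}n_T$ in $L^1$, for $M\ge\max(1,x_0)$. For $x,y\le M$, the ratio of the $k$-step density to

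$$\frac{y^{\alpha_T-1}}{(2k)^{\alpha_T}\Gamma(\alpha_T)}$$

is bounded, and it tends to one uniformly as $k\to\infty$.

Expand the $m$-th power of the truncated sum over ordered times and use the Markov property. Terms with repeated times are bounded by lower moments and are negligible. The remaining terms form a Riemann sum for a Dirichlet integral, which gives

$$\mathbb E\Big\{\Big(T^{\alpha_0-1}\sum_{t<T}i_T(X_t)\,\mathbb I\{X_t\le M\}\Big)^m\Big\}\to\frac{m!\,\kappa_M^m}{\Gamma(1+m(1-\alpha_0))},$$

where

$$\kappa_M=\frac{\Gamma(1-\alpha_0)}{2^{\alpha_0}\Gamma(\alpha_0)}\int_0^Mi(x)\,x^{\alpha_0-1}dx .$$

Substituting $x=ze^v$, $y=ze^{-v}$ and using $\int_{\mathbb R}e^{-z\cosh v}dv=2K_0(z)$, we find

$$\int_0^\infty i(x)\,x^{\alpha_0-1}dx=2\int_0^\infty j(\alpha_0,z)\,z^{\alpha_0}I_{\alpha_0-1}(z)K_0(z)\,dz .$$

Thus $\kappa_M\to\kappa(\alpha_0)$, which is positive and finite. The Mittag-Leffler law is determined by its moments, so $J_T/n_T\Rightarrow V$ under every $P_u$.

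We now use the principle that a limiting information whose law is free of the local parameter forces mixed normality (Le Cam and Yang, 2000). By Lemma A.1,

$$\ln\frac{dP_u}{dP_0}=u\frac{M_T}{\sqrt{n_T}}-\frac{u^2}2\frac{J_T}{n_T}+O\big(N_Tn_T^{-3/2}\big).$$

Expanding about $\alpha_T$ instead, and using Lemma A.3(ii) and $\mathbb E\{N_T\}\le Cn_T$, shows that this log-likelihood ratio is tight under $P_u$. Hence $P_u$ is contiguous to $P_0$.

The pair in equation 15 is tight under $P_0$. Let $(U',V)$ be a subsequential limit. Contiguity makes the likelihood ratios uniformly integrable under $P_0$. For every bounded continuous $g$ and every $u$, therefore,

$$\mathbb E\big\{g(V)\,e^{uU'-u^2V/2}\big\}=\mathbb E\{g(V)\}.$$

So $U'$ is $\mathcal N(0,V)$ given $V$, and equation 15 follows.

*Step 3: the estimators.* We return to general $\tau_0$. Since $0<V<\infty$, equation 15 gives $N_T\asymp_PJ_T\asymp_Pn_T$. Scaling of the squared Bessel process gives

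$$\Big(\frac{X_T}T,\ \frac{S_T}{T^2}\Big)\Rightarrow\tau_0\Big(Y_1,\ \int_0^1Y_s\,ds\Big).$$

Since $2\sum R_{t-1}e_t=X_T-x_0-Q(1)$, equations 4 and 6 give

$$\frac{\partial_\rho\ell(\theta_0)}T=\frac14\Big(\frac{X_T}{\tau_0T}-2\alpha_0\Big)+o_P(1).$$

The score increment for $\tau$ is $(e_t^2-\tau_0)/(2\tau_0^2)+O(1/(1+z_t(\theta_0)))$. Its conditional fourth moments are bounded, and its conditional variance tends to $1/(2\tau_0^2)$ as $x\to\infty$. The martingale central limit theorem gives $\partial_\tau\ell(\theta_0)/\sqrt T\Rightarrow\mathcal N(0,1/(2\tau_0^2))$.

Thus $\nabla L(0)=O_P(1)$. Lemma A.7 and the proof of Theorem 1 give

$$\hat h=(-\nabla^2L(0))^{-1}\nabla L(0)+o_P(1),\qquad\nabla^2L(\hat h)=\nabla^2L(0)+o_P(1).$$

Finally, $T/\sqrt{SN}\to0$ in probability, so the matrix in equation 14 is asymptotically diagonal. The three limits follow coordinate by coordinate. $\square$

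**Proof of Corollary 2.**

By Corollary 1, the posterior distribution function of each coordinate, evaluated at the true value, equals $\Phi(-t_T)+o_P(1)$. Here $\Phi$ is the standard normal distribution function and $t_T$ is the estimation error divided by $\hat s$. Calibration is therefore equivalent to $t_T\Rightarrow\mathcal N(0,1)$. Theorem 3 gives this for $\tau$, and for $\alpha$ when $\alpha_0\ne1$.

For $\rho$, the limit of $t_T$ is negative with probability $P(Y_1<2\alpha_0)=P(\gamma<\alpha_0)$. This exceeds $1/2$, because the median of a gamma law is below its mean (Chen and Rubin, 1986).

For $\alpha_0=1$, put $l_u=-\min_{v\le u}\beta_v$, so that $U=1-l_V$. For $\lambda>0$, the process $(1+\lambda(\beta+l))e^{-\lambda l}$ is a martingale that is bounded up to time $V$. Optional stopping gives $\mathbb E\{e^{-\lambda l_V}\}=1/(1+\lambda)$, so $l_V$ is standard exponential. Hence $P(U>0)=1-e^{-1}$ and $P(U=0)=0$. Since $\Pi_T(\alpha\ge1)\Rightarrow\Phi(U/\sqrt V)$, the remaining claims follow. $\square$

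**Proof of Theorem 4.**

The process $\rho_0^{-t}X_t$ is a submartingale bounded in $L^1$, so it converges almost surely. Its limit is positive by equation 5. Hence $\sup_TN_T<\infty$ and $T/\sqrt{S_T}\to0$ almost surely.

By Lemma A.3, the martingale $\sum\xi_t$ has finite predictable variation, so it converges. With $u=\alpha-\alpha_0$,

$$\ell_T(\tau_0,\rho_0,\alpha)-\ell_T(\theta_0)=u\sum_{t\le T}\xi_t-u^2\int_0^1(1-s)\sum_{t\le T}j\big(\alpha_0+su,z_t(\theta_0)\big)\,ds .$$

By Lemma A.1(ii), this converges locally uniformly in $\alpha$, which defines $\Lambda$. By Lemma A.1(i), the subtracted term is at least a positive random multiple of $\varphi(|u|)$. Thus $\Lambda$ is bounded above, and $\Pi_\infty$ is well defined by Assumption 1.

Use the coordinates $(h_1,h_2,\alpha)$ and first restrict them to a compact subset of $\mathbb R^2\times(0,\infty)$. By equation 4 and (G), the difference $\ell(\tau,\rho,\alpha)-\ell(\tau,\rho,\alpha_0)$ departs from its value at $(\tau_0,\rho_0)$ by

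$$O_P\big(T/\sqrt S+N/\sqrt T\big)=o_P(1).$$

At $\alpha=\alpha_0$, the calculation in Lemma A.7 bounds the third derivatives in $(h_1,h_2)$ by $O_P(T^{-1/2})$. With equation 14 we obtain, uniformly on the compact set,

$$\ell(\theta)-\ell(\theta_0)=\frac{\partial_\tau\ell(\theta_0)}{\sqrt T}h_1-\frac{h_1^2}{4\tau_0^2}+\frac{\partial_\rho\ell(\theta_0)}{\sqrt S}h_2-\frac{h_2^2}{8\tau_0\rho_0}+\Lambda(\alpha)+o_P(1).$$

The two normalized scores are $O_P(1)$, and $\pi(\theta)\to\pi(\tau_0,\rho_0,\alpha)$ uniformly on the compact set.

It remains to control the tails. Since $N=O_P(1)$, Lemma A.6 shows that w.h.p., on $\mathcal C$,

$$\pi(\theta)\,e^{\ell(\theta)-\ell(\theta_0)}\le Ce^{-c(|h_1|+|h_2|)}\sup_{\tau',\rho'\in[c,C]}\pi(\tau',\rho',\alpha),$$

and this bound is integrable. The integral over the complement of $\mathcal C$ is at most $\sqrt{TS}/\sqrt{T^3S}=1/T$. Hence the unnormalized posterior density is approximated in $L^1$ by the unnormalized product density. The total mass of the latter is bounded away from zero in probability, so normalizing gives the stated convergence.

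Finally, a total variation limit of normal laws on $\mathbb R$ is normal. As $\Pi_\infty$ is carried by $(0,\infty)$, it lies almost surely at positive distance from the family of normal laws. Taking the marginal of $\alpha$ shows that $d_T$ is at least this distance minus $o_P(1)$. $\square$
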